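# A Short Stability Proof for Generalized Proportional Allocation in Subcritical Dynamical Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the stability theorem of Nilsson and Como for dynamical flow networks under Generalized Proportional Allocation (GPA) control. The theorem assumes that inflows and routing are constant, that every link can be reached by incoming traffic, and that the resulting link loads lie in the interior of the stability region. It states that every closed-loop solution is bounded and approaches the set of equilibria. We give a short, self-contained proof that covers overlapping phases and set-valued controls. The main observation is that, looking backward from any positive time, one finds an admissible outflow that is positive on every link, including the empty ones. Rolle's argument and a scalar inequality for the logarithm then give the result. The proof needs no reduced network, no rearrangement inequality, and no regularity of the Lyapunov function beyond continuity.

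**Index terms:** dynamical flow networks, proportional fairness, distributed control, Lyapunov methods.

## I. Introduction

In road traffic, data, and production networks, several queues compete for service at each node, and only certain groups of them can be served together. Demands and routes are seldom known, so one looks for feedback policies that keep the queues bounded using local measurements alone.

The GPA policies of Nilsson and Como [1] are of this kind. Each node divides its time according to Kelly's proportional fairness criterion [2], with an extra term that accounts for switching overhead. The main theorem of [1] concerns constant inflows and routing under which traffic reaches every link. It states that, if the link loads are in the interior of the stability region, then every solution is bounded and converges to the set of equilibria. The contribution of the present paper is a simpler proof of this theorem in its full generality.

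Entropy-like Lyapunov functions for such networks go back to Bramson [3]. Massoulié [4] used one for proportional fairness with Markovian routing. His proof eliminates the empty queues to obtain a reduced routing matrix, establishes two estimates on forward Dini derivatives, and finds the sign of the drift by rearrangement [4, Lemmas 5–7]. Vlasiou, Zhang, and Zwart [5], studying critical load, simplify the last of these steps and retain the others. Walton [6] gives a direct entropy argument for fixed routes, and a textbook account of the method is in [7, Ch. 10]. The models in these works have no overhead term.

The proof in [1] is close to that of [4]. For each set of empty links it forms a reduced network, expands the drift in powers of the reduced routing matrix, separates positive and negative parts, and applies a rearrangement inequality for matrices. It then integrates the drift over the open time intervals on which the set of empty links is constant. This requires the Lyapunov function to be absolutely continuous along solutions, and the intervals to cover almost all times.

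Our proof uses the same Lyapunov function, up to an additive constant, and none of these steps. We first write the controller and the outflow constraints as a single maximization. We then take *backward* difference quotients. A link that is empty now cannot have just gained volume, and this forces a limit of the recent average outflows to be positive on every link. One entropy inequality on the original network therefore applies at every positive time, whichever links are empty.

The remaining tools are classical, and we prove what we use. The entropy inequality is the computation of Horn and Jackson [8], in the square-root form known for Markov chains [9]. An auxiliary queue for the outside world appears in [3], the affine lower bounds on the Lyapunov function appear in [4], and the averaging of velocities is standard for differential inclusions [10].

After fixing notation, we recall the model in Section II. Section III states and proves the theorem, and Section IV concludes. Three short lemmas are proved in the Appendix.

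### A. Notation

We write $\mathbb R_+$ for the nonnegative reals and $\mathbf 1$ for the all-one vector. Vector inequalities, including strict ones, hold entrywise. Norms and distances are Euclidean. We set $\log0=-\infty$ and $0\log0=0$. With these conventions, $(r,s)\mapsto r\log s$ is upper semicontinuous on $\mathbb R_+^2$ and concave in $s$.

## II. Flow Network Model

The network is a finite directed multigraph with node set $\mathcal V$ and link set $\mathcal E$. Links are also called *cells*. Cell $i$ has capacity $c_i>0$, volume $x_i\ge0$, outflow $z_i\ge0$, and constant exogenous inflow $\lambda_i\ge0$. Put $C=\operatorname{diag}(c)$ and $\mathcal X=\mathbb R_+^{\mathcal E}$.

A constant fraction $R_{ij}\ge0$ of the outflow of cell $i$ enters cell $j$, where $R\mathbf 1\le\mathbf 1$, and the rest leaves the network. Thus

$$\dot x=v(z),\qquad v(z):=\lambda-(I-R^T)z. \tag{1}$$

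The pair $(\lambda,R)$ is *in-connected* if every cell is the last term of a sequence of cells $i_1,\dots,i_r$ with $\lambda_{i_1}>0$ and $R_{i_hi_{h+1}}>0$ for $1\le h<r$.

Each node has finitely many *phases*, which are sets of incoming cells that may be served together. Phases may overlap. The phase matrix $P$ has $P_{iq}=1$ if cell $i$ belongs to phase $q$, and $P_{iq}=0$ otherwise. A control $u$ assigns a fraction of time to each phase, and $u^{(k)}$ denotes its restriction to the phases of node $k$. The control set and the *stability region* are

$$\mathcal U=\{u\ge0\mid \mathbf 1^Tu^{(k)}\le1\ \text{ for all }k\in\mathcal V\},\qquad \mathcal Z=\{z\mid 0\le z\le CPu\ \text{ for some }u\in\mathcal U\}.$$

A feedback policy assigns a set $\omega(x)\subseteq\mathcal U$ to each state. The outflow of a cell is at most the service allocated to it, with equality if the cell is nonempty:

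$$u\in\omega(x),\qquad 0\le z\le CPu,\qquad x^T(CPu-z)=0. \tag{2}$$

A *solution* is a triple $(x(t),u(t),z(t))_{t\ge0}$ that satisfies (1)–(2) for almost every $t$, where $x(t)\in\mathcal X$ is locally absolutely continuous and $u(t)$, $z(t)$ are measurable. It is *stable* if $x(t)$ is bounded. As in [1], the result applies to every solution, and existence and uniqueness are not addressed.

## III. GPA Controls and Stability

Given parameters $\xi\in\mathbb R_+^{\mathcal V}$, the GPA policy is

$$\omega(x)=\operatorname*{argmax}_{u\in\mathcal U}\Big\{\sum_{i\in\mathcal E}x_i\log(CPu)_i+\phi(u)\Big\},\qquad \phi(u)=\sum_{k\in\mathcal V}\xi_k\log\big(1-\mathbf 1^Tu^{(k)}\big). \tag{3}$$

**Theorem 1.** *Consider a flow network with any phase matrix $P$, and let $\xi\in\mathbb R_+^{\mathcal V}$. Suppose that the constant pair $(\lambda,R)$ is in-connected and that a vector $a$ satisfies*

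$$(I-R^T)a=\lambda,\qquad a\in\operatorname{int}(\mathcal Z). \tag{4}$$

*Then every solution of (1)–(2) with the GPA policy (3) is stable, and $\operatorname{dist}(x(t),\mathcal X^*)\to0$ as $t\to\infty$, where*

$$\mathcal X^*=\{x\in\mathcal X\mid CPu\ge a\ \text{ and }\ x^T(CPu-a)=0\ \text{ for some }u\in\omega(x)\}. \tag{5}$$

*Remark 1.* This statement contains [1, Theorem 1]. There $(\lambda,R)$ is also assumed to be out-connected, and $a=(I-R^T)^{-1}\lambda$. The limit set in [1] is written in terms of $\zeta(x)=CPu$, $u\in\omega(x)$, with "$\ge0$" in place of "$=0$", so it contains (5). The set (5) consists of the states at which (2) allows the equilibrium outflow $z=a$.

We assume the hypotheses of Theorem 1 from now on. Since $a$ is an interior point of $\mathcal Z\subseteq\mathbb R_+^{\mathcal E}$, we have $a>0$. We treat control and outflow as one variable $p=(u,z)$, which ranges over the compact convex set

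$$\mathcal S=\{(u,z)\mid u\in\mathcal U,\ 0\le z\le CPu\}.$$

The function

$$G(x,p)=\sum_{i\in\mathcal E}x_i\log\frac{z_i}{a_i}+\phi(u) \tag{6}$$

is upper semicontinuous on $\mathcal X\times\mathcal S$ and concave in $p$. We may therefore define

$$V(x)=\max_{p\in\mathcal S}G(x,p),\qquad \mathcal M(x)=\operatorname*{argmax}_{p\in\mathcal S}G(x,p). \tag{7}$$

By (4), there are $\theta>1$ and $u^\circ\in\mathcal U$ with $\theta^2a\le CPu^\circ$. Put $\hat u=u^\circ/\theta$ and $\hat p=(\hat u,\theta a)\in\mathcal S$. Then $\phi(\hat u)$ is finite, and

$$V(x)\ge G(x,\hat p)=(\log\theta)\,\mathbf 1^Tx+\phi(\hat u). \tag{8}$$

Hence $V$ is finite, is bounded below, and has bounded sublevel sets. The first lemma identifies the maximizers in (7) and records how they depend on the state.

**Lemma 1.**

*(i) A pair $(u,z)$ belongs to $\mathcal M(x)$ if and only if it satisfies (2).*

*(ii) The function $V$ is continuous on $\mathcal X$, each set $\mathcal M(x)$ is convex, and the graph of $\mathcal M$ is closed.*

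The second lemma is our whole treatment of empty cells along a solution. It has no exceptional set of times, and the pair it provides need not be $(u(\tau),z(\tau))$.

**Lemma 2.** *For every solution and every $\tau>0$, there are a pair $(\bar u,\bar z)\in\mathcal M(x(\tau))$ with $\bar z>0$ and a sequence $h_l\downarrow0$ such that*

$$\frac{x(\tau)-x(\tau-h_l)}{h_l}\longrightarrow v(\bar z). \tag{9}$$

For the third lemma, add an index $0$ for the outside world and let $\mathcal E_0=\mathcal E\cup\{0\}$. The equilibrium flows between the elements of $\mathcal E_0$ are $F_{00}=0$ and

$$F_{ij}=a_iR_{ij},\qquad F_{0j}=\lambda_j,\qquad F_{i0}=a_i\big(1-(R\mathbf 1)_i\big),\qquad i,j\in\mathcal E.$$

For $z\in\mathbb R_+^{\mathcal E}$, put $y_0=1$ and $y_i=z_i/a_i$ for $i\in\mathcal E$. Define the continuous nonnegative function

$$D(z)=\sum_{i,j\in\mathcal E_0}F_{ij}\big(\sqrt{y_i}-\sqrt{y_j}\big)^2.$$

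**Lemma 3.** *If $D(z)=0$, then $z=a$. Moreover, for every $z>0$,*

$$\sum_{j\in\mathcal E}v_j(z)\log\frac{z_j}{a_j}\le-D(z). \tag{10}$$

*Proof of Theorem 1.* Fix a solution and let $f(t)=V(x(t))$, which is continuous by Lemma 1. We claim that, whenever $0\le s<t$, there are $\tau\in(s,t]$ and $(\bar u,\bar z)\in\mathcal M(x(\tau))$ such that

$$\frac{f(t)-f(s)}{t-s}\le-D(\bar z). \tag{11}$$

Let $\sigma$ be the left-hand side. The continuous function $r\mapsto f(r)-\sigma r$ has equal values at $s$ and $t$, so it attains its maximum over $[s,t]$ at some $\tau\in(s,t]$. Let $\bar p=(\bar u,\bar z)$ be given by Lemma 2 at this $\tau$. By (7), $f(\tau)=G(x(\tau),\bar p)$ and $f(\tau-h)\ge G(x(\tau-h),\bar p)$. Hence, for $0<h\le\tau-s$,

$$\sigma\le\frac{f(\tau)-f(\tau-h)}{h}\le\sum_{j\in\mathcal E}\frac{x_j(\tau)-x_j(\tau-h)}{h}\,\log\frac{\bar z_j}{a_j}.$$

Letting $h=h_l\downarrow0$ and using (9) and (10) proves (11).

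Since $D\ge0$, inequality (11) shows that $f$ is nonincreasing. By (8), $x(t)$ is bounded, so the solution is stable.

To prove convergence, fix $\rho>0$ and apply (11) to each interval $[m\rho,(m+1)\rho]$, $m=0,1,\dots$. This gives a time $\tau_m$ in that interval and a pair $(u^m,z^m)\in\mathcal M(x(\tau_m))$. Summing over $m$ and using (8), we obtain

$$\rho\sum_{m\ge0}D(z^m)\le f(0)-\phi(\hat u)<\infty,$$

so $D(z^m)\to0$. Let $(x^*,u^*,z^*)$ be any limit point of the bounded sequence $(x(\tau_m),u^m,z^m)$. Lemma 3 gives $z^*=a$, and Lemma 1(ii) gives $(u^*,a)\in\mathcal M(x^*)$. By Lemma 1(i), this means that $x^*\in\mathcal X^*$. Therefore $\operatorname{dist}(x(\tau_m),\mathcal X^*)\to0$.

Finally, $x(t)$ is Lipschitz with constant $L=\max_{z\in\mathcal Z}\|v(z)\|$, and every time is within $\rho$ of some $\tau_m$. Thus

$$\limsup_{t\to\infty}\operatorname{dist}(x(t),\mathcal X^*)\le L\rho.$$

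As $\rho>0$ is arbitrary, the theorem follows. ∎

The smallest possible network already shows the difficulty that Lemma 2 removes.

*Example 1.* Take one cell of unit capacity and one phase, with $R=0$, $0<\lambda<1$, and $\xi>0$. Then $\omega(x)=\{x/(x+\xi)\}$ and

$$V(x)=x\log\frac{x}{\lambda(x+\xi)}+\xi\log\frac{\xi}{x+\xi}.$$

This function is not Lipschitz near $0$, so the usual chain rule for locally Lipschitz Lyapunov functions does not apply there. A solution that starts at $0$ has forward velocity $v(0)$, and the logarithm in (10) is infinite at $z=0$. By Lemma 2, looking backward always yields an outflow at which the logarithms are finite.

## IV. Conclusion

We have reproved the GPA stability theorem for constant, in-connected inflows and routing with loads in the interior of the stability region. Both boundedness and convergence follow from the mean value inequality (11). The overhead term $\phi$ entered only through three properties: it is concave, it is upper semicontinuous, and it is finite at $\hat u$. The same proof therefore applies to any overhead term with these properties.

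## Appendix

### A. Proofs of Lemmas

*Proof of Lemma 1.* (i) For $(u,z)\in\mathcal S$,

$$G(x,(u,z))\le G(x,(u,CPu)).$$

The right-hand side differs from the objective in (3) by $\sum_ix_i\log a_i$, which does not depend on $u$. So $(u,z)\in\mathcal M(x)$ if and only if $u\in\omega(x)$ and equality holds above. For $u\in\omega(x)$ the right-hand side equals $V(x)$ and is finite. Equality then holds exactly when $z_i=(CPu)_i$ for all $i$ with $x_i>0$. This is (2).

(ii) The set $\mathcal M(x)$ is convex because $G(x,\cdot)$ is concave. Let $x^l\to x$ in $\mathcal X$. Take $q\in\mathcal M(x)$ and put $q_\varepsilon=(1-\varepsilon)q+\varepsilon\hat p$, where $0<\varepsilon<1$. At $q_\varepsilon$ all outflows are positive and $\phi$ is finite, so $G(\cdot,q_\varepsilon)$ is a real affine function. Hence

$$\liminf_lV(x^l)\ge G(x,q_\varepsilon)\ge(1-\varepsilon)V(x)+\varepsilon G(x,\hat p),$$

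and letting $\varepsilon\downarrow0$ gives $\liminf_lV(x^l)\ge V(x)$.

If in addition $p^l\in\mathcal M(x^l)$ and $p^l\to p$, then the upper semicontinuity of $G$ gives

$$V(x)\le\liminf_lV(x^l)\le\limsup_lV(x^l)=\limsup_lG(x^l,p^l)\le G(x,p)\le V(x).$$

Thus $p\in\mathcal M(x)$, so the graph is closed, and $V(x^l)\to V(x)$. Since $\mathcal S$ is compact, every subsequence of a convergent sequence of states has a further subsequence along which maximizers converge. Hence $V$ is continuous. ∎

*Proof of Lemma 2.* For $0<h\le\tau$, consider the average

$$(u^h,z^h)=\frac1h\int_{\tau-h}^{\tau}(u(t),z(t))\,\mathrm dt\in\mathcal S.$$

Choose $h_l\downarrow0$ along which these averages converge, and call the limit $\bar p=(\bar u,\bar z)$. Since $v$ is affine, (1) gives $x(\tau)-x(\tau-h)=h\,v(z^h)$, and (9) follows.

Next, for $\eta>0$, let $\mathcal N$ be the set of points at distance at most $\eta$ from $\mathcal M(x(\tau))$. It is closed and convex. Because $\mathcal M$ has closed graph and $\mathcal S$ is compact, $\mathcal M(x(t))\subseteq\mathcal N$ for all $t$ near $\tau$. By Lemma 1(i), $(u(t),z(t))\in\mathcal M(x(t))$ for almost every $t$. Hence $(u^h,z^h)\in\mathcal N$ for small $h$, and so $\bar p\in\mathcal N$. As $\eta$ is arbitrary, $\bar p\in\mathcal M(x(\tau))$.

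It remains to show that $\bar z>0$. Suppose that $\bar z_j=0$. Since $G(x(\tau),\bar p)=V(x(\tau))$ is finite, we must have $x_j(\tau)=0$. The $j$-th entries of the quotients in (9) are then nonpositive, so

$$0\ge v_j(\bar z)=\lambda_j+\sum_{i\in\mathcal E}R_{ij}\bar z_i.$$

Thus $\bar z_j=0$ forces $\lambda_j=0$, and it forces $\bar z_i=0$ whenever $R_{ij}>0$. Repeating this step upstream shows that no cell from which $j$ can be reached has positive exogenous inflow. This contradicts in-connectedness. ∎

*Proof of Lemma 3.* If $D(z)=0$, then $y_i=y_j$ whenever $F_{ij}>0$. By in-connectedness, every cell can be reached from $0$ through such pairs. Hence $y_j=y_0=1$ for all $j$, that is, $z=a$.

Now let $z>0$. For each cell $j$, row $j$ of $F$ sums to $a_j$, and so does column $j$ by (4). The row sums and the column sums have the same total, so they also agree at the index $0$. Consequently,

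$$\sum_{i,j\in\mathcal E_0}F_{ij}(y_j-y_i)=0. \tag{12}$$

For $j\in\mathcal E$ we have $v_j(z)=\sum_{i\in\mathcal E_0}(F_{ij}y_i-F_{ji}y_j)$. Since $\log y_0=0$, it follows that

$$\sum_{j\in\mathcal E}v_j(z)\log y_j=\sum_{i,j\in\mathcal E_0}F_{ij}\,y_i\log\frac{y_j}{y_i}.$$

The inequality $\log r=2\log\sqrt r\le2(\sqrt r-1)$ gives

$$y_i\log\frac{y_j}{y_i}\le2\sqrt{y_iy_j}-2y_i=(y_j-y_i)-\big(\sqrt{y_i}-\sqrt{y_j}\big)^2.$$

Multiplying by $F_{ij}$, summing, and using (12) yields (10). ∎
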